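# A Short Proof and a Correction of Gibbs Posterior Contraction for Dynamic Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loyal (2025) introduced a Gibbs posterior for dynamic random dot product graphs and stated a contraction rate for its largest error over $m=O(\log n)$ networks on $n$ nodes. We show that this statement is false as printed, even for Bernoulli networks, and give a short proof of a corrected version. Under the original hypotheses, the original rate and tail bounds hold for the time-averaged error. The printed statement holds for every admissible smoothness level if and only if $m=O(\sqrt{\log n})$. The proof centers the posterior at the adjacency spectral embedding and uses a doubling inequality for the prior, which follows from one Gaussian integral. It needs no small-ball theorem and no smoothness of the latent trajectories.

*Keywords:* Adjacency Spectral Embedding; Dynamic Networks; Gibbs Posterior; Posterior Contraction; Random Walk Priors.

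## 1 Introduction

Latent space models describe a time series of networks by giving each node a trajectory in a low-dimensional space. In a dynamic random dot product graph (RDPG), the mean of an edge variable is the inner product of the current positions of its endpoints (Young and Scheinerman, 2007). For a single network, the usual estimator of these positions is a least-squares fit, the adjacency spectral embedding (ASE) of Sussman et al. (2012).

Three Bayesian analyses are closest to this article. Xie and Xu (2020) studied a least-squares pseudo-posterior for a single network. Zhao et al. (2024) bounded the time-averaged error of fractional posteriors under Gaussian random walk priors. Loyal (2025) combined their tools to analyze a Gibbs posterior (Bissiri et al., 2016) with node-specific half-Cauchy transition scales. The only argument we know for that paper's Theorem 1 is the original one. It imports a small-ball bound for random walks, a lower bound for shifted Gaussian balls, and a concentration inequality over low-rank matrices. It then tunes the transition scales to the smoothness of the truth.

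This article makes two contributions. The first is a shorter proof that uses none of these steps. We show deterministically that the posterior stays near the ASE whenever the noise is small enough to leave an eigengap. For this we never calculate how much mass the prior puts near the truth. We compare the posterior's numerator directly with its denominator, so that this mass cancels. Randomness enters only through the operator norm of the noise.

The second is a correction. The text before Theorem 1 of Loyal (2025) describes an average over time, but the theorem displays a maximum. We give a counterexample to the displayed version, so it cannot be proved in full. We prove the averaged version under the original hypotheses, and the displayed version on exactly the range of $m$ where it holds for all smoothness levels.

The general ideas have precedents. Ratios of prior masses appear in Ghosal et al. (2000), and Carvalho et al. (2010) showed that half-Cauchy scales limit how far a posterior shrinks away from the data. Xie and Wu (2024) use spectral estimators to build a different, row-wise generalized posterior. Arbel et al. (2013) and Hoffmann et al. (2015) study the gap between global and pointwise contraction in other models.

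Section 2 recalls the model and the original statement. Section 3 states our results, and Section 4 discusses their scope. Complete proofs follow in the supplementary material.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\infty$ is the largest absolute entry. The positive semidefinite order is $\preceq$, and $\mathcal O_d$ is the orthogonal group. For $X,U\in\mathbb R^{n\times d}$, let
$$
R(X,U)=\|XX^\top-UU^\top\|_F^2,\qquad \rho(X,U)=\min_{W\in\mathcal O_d}\|X-UW\|_F .
$$

### 2.2 Background and Motivation

We observe symmetric matrices $Y_t=X_{0t}X_{0t}^\top+E_t$ for $t=1,\dots,m$, where $X_{0t}\in\mathbb R^{n\times d}$ has rows $x_{0it}$. Probability and expectation under this model are $\mathbb P_0$ and $\mathbb E_0$.

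The prior $\Pi$ treats the nodes independently. Node $i$ draws a scale $\sigma_i$ from the half-Cauchy density $p(\sigma)=2/\{\pi(1+\sigma^2)\}$. Its trajectory starts at $x_{i1}\sim N(0,\sigma_0^2I_d)$ and has independent $N(0,\sigma_i^2I_d)$ increments. Let $X_t$ have rows $x_{it}$. For fixed $\lambda,\sigma_0>0$, the Gibbs posterior is
$$
\Pi_\lambda(dX_{1:m}\mid Y_{1:m})\propto\exp\Big(-\lambda\sum_{t=1}^m\|Y_t-X_tX_t^\top\|_F^2\Big)\,\Pi(dX_{1:m}).
$$

The hypotheses of Loyal (2025) are as follows, with positive constants $\tau,C_x,\tilde\sigma$.

- **(C1)** Each $E_t$ has mean zero, and $\mathbb P_0(|\langle A,E_t\rangle|\ge s)\le 2e^{-\tau s^2}$ whenever $\|A\|_F=1$ and $s>0$. Dependence across time is arbitrary.
- **(C2)** For all $i$ and $t$, $\|x_{0it}\|\le C_x$ and $X_{0t}^\top X_{0t}\succeq\tilde\sigma^2nI_d$.
- **(C3)** For all $i$ and $t\ge2$, $\|x_{0it}-x_{0i(t-1)}\|\le dL_i/(nm)$. Moreover, $\|L\|_\infty=O\{nm\log(nm)\}$ and $m=O(\log n)$.

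The main text of that paper omits the factor 2 in (C1), and allowing it only weakens the hypothesis. Taking traces in (C2) gives
$$
d\le C_x^2/\tilde\sigma^2. \tag{1}
$$
Thus $d$ is bounded, and the further hypothesis $d/n\to0$ is automatic.

Put $R_t=R(X_t,X_{0t})$, $\rho_t=\rho(X_t,X_{0t})$, and
$$
\epsilon_{nm}=\frac{d^{1/2}\|L\|_\infty^{1/3}}{m^{1/3}n^{2/3}}+\sqrt{\frac{d\log(nm)}{nm}} .
$$
Theorem 1 of Loyal (2025) asserts that, under (C1)–(C3) and for large $n$ and $m$,
$$
\mathbb E_0\,\Pi_\lambda\Big(\max_t R_t>M_1^2n^2\epsilon_{nm}^2\,\Big|\,Y_{1:m}\Big)\le2\exp(-C_{\tau,\lambda}M_1dn^2\epsilon_{nm}^2), \tag{2}
$$
$$
\mathbb E_0\,\Pi_\lambda\Big(\max_t \rho_t^2>M_2n\epsilon_{nm}^2\,\Big|\,Y_{1:m}\Big)\le2\exp(-C_{\tau,\lambda}M_2dn^2\epsilon_{nm}^2). \tag{3}
$$
Here $M_1,M_2$ are constants, and $C_{\tau,\lambda}>0$ depends only on $\tau,\lambda,C_x,\tilde\sigma$.

Two observations guide our results. First, $m=O(\log n)$ keeps $n\epsilon_{nm}^2$ bounded away from zero. The claimed rate is therefore never faster than the rate $n^{-1/2}$ of separate ASEs. Second, the last step of the original numerator bound uses $\sum_tR_t\ge mr$, for a threshold $r$, on a set where only $\max_tR_t>r$ is known. That step is valid for the average but not for the maximum.

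## 3 Theoretical Guarantees

Our main result is the corrected theorem.

**Theorem 1.** *Assume (C1)–(C3). There are constants $M_1,M_2>0$, and a constant $C_{\tau,\lambda}>0$ depending only on $\tau,\lambda,C_x,\tilde\sigma$, such that the following hold for large $n$.*

*(a) Inequalities (2) and (3) hold with $\max_t$ replaced by $m^{-1}\sum_{t=1}^m$.*

*(b) If $m=O(n\epsilon_{nm}^2)$, then (2) and (3) hold as printed. In particular, they hold for every admissible $L$ when $m=O(\sqrt{\log n})$.*

The proof gives more. Under (C1) and (C2) alone, and for any $m\le e^n$, the average of the $R_t$ is of order at most $n$ and their maximum is of order at most $nm$; see (S.7) and (S.8). The next result shows that the order $nm$ is attained.

**Theorem 2.** *Let $d=1$ and let $m\to\infty$ with $m=O(\log n)$. For every node $i$, set*
$$
x_{0it}=\tfrac12\quad(t<m),\qquad x_{0im}=\tfrac12+\sqrt{m/n}.
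$$
*For any $\lambda,\sigma_0>0$ and any noise satisfying (C1), there is a constant $\gamma>0$ such that*
$$
\mathbb E_0\,\Pi_\lambda\Big(\max_t\rho_t^2>\gamma m\ \text{ and }\ \max_tR_t>\gamma nm\,\Big|\,Y_{1:m}\Big)\to1 .
$$

Theorem 2 covers independent Bernoulli edges, by Hoeffding's inequality. It also covers Gaussian noise, which satisfies (C1) without the factor 2. For large $n$, its latent positions satisfy (C2) and (C3) with $C_x=1$, $\tilde\sigma=1/2$ and $L_i=m^{3/2}n^{1/2}$. For this $L$,
$$
m^{1/3}\le n\epsilon_{nm}^2\le2m^{1/3}+2\log(nm)/m .
$$
The upper bound is $o(m)$ whenever $m/\sqrt{\log n}\to\infty$, for example when $m=\lfloor\log n\rfloor$. The left sides of (2) and (3) then tend to one for any constants $M_1,M_2$, while the right sides tend to zero. If $m/\sqrt{\log n}$ is merely unbounded, the same happens along a subsequence. Hence **the printed theorem holds for all admissible $L$ if and only if $m=O(\sqrt{\log n})$.**

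## 4 Discussion

In the regime $m=O(\log n)$, contraction follows from two facts: the ASE is accurate, and the prior cannot pull the posterior far from it. The counterexample arises because one scale governs all the increments of a node. A long constant stretch keeps that scale small, so a fixed fraction of an isolated jump is smoothed away.

Our argument does not quantify any gain from pooling networks, which would require rates faster than $n^{-1/2}$. We also do not decide whether (2) and (3) can be recovered for $m\gg\sqrt{\log n}$ by restricting to $\|L\|_\infty\ll m^{3/2}n^{1/2}$.

---

# Supplementary Material

## A Proof of Theorem 1

### A.1 Additional Notation

The letter $C$ denotes a constant that may change between occurrences and depends only on $\lambda,\tau,C_x,\tilde\sigma,\sigma_0$. By (1), it absorbs any dependence on $d$. For a trajectory $x=(x_1,\dots,x_m)\in\mathbb R^{d\times m}$, let $\Delta x$ be the matrix of its $m-1$ increments. Let $\pi_\sigma$ be the prior law of one trajectory given its scale $\sigma$, and let $\bar\pi=\int\pi_\sigma\,p(\sigma)\,d\sigma$.

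We use three textbook facts.

- Weyl's inequality: a symmetric perturbation $E$ moves each ordered eigenvalue of a symmetric matrix by at most $\|E\|$.
- The volume bound: any subset of the unit ball of a $k$-dimensional normed space contains an $\eta$-net of itself with at most $(1+2/\eta)^k$ points.
- For symmetric $E$, $\|E\|\le2\max_v|v^\top Ev|$, where $v$ ranges over a $1/4$-net of the unit sphere (Vershynin, 2012, Lemma 5.4).

The last two facts and (C1), applied with $A=vv^\top$, give
$$
\mathbb P_0\Big(\max_t\|E_t\|^2>z\Big)\le2m\,9^ne^{-\tau z/4}\qquad(z>0). \tag{S.1}
$$

### A.2 Preliminary Lemmas

The first lemma compares the two error measures. Its lower bound is Lemma 5.4 of Tu et al. (2016) with a weaker constant. We prove it with the sum-and-difference factorization familiar from Powers and Størmer (1970).

**Lemma S.1.** *If $U^\top U\succeq bI_d$ and $\rho=\rho(X,U)$, then $b\rho^2/2\le R(X,U)\le(2\|U\|+\rho)^2\rho^2$.*

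*Proof.* Rotate $U$ so that $X^\top U$ is symmetric and positive semidefinite. By the singular value decomposition, such a rotation exists and attains $\rho$. Put $S=X+U$ and $H=X-U$. Then $2(XX^\top-UU^\top)=SH^\top+HS^\top$, which gives the upper bound. Also, $S^\top H=X^\top X-U^\top U$ is symmetric, and $S^\top S\succeq U^\top U$. Therefore
$$
2R(X,U)=\operatorname{tr}(S^\top S\,H^\top H)+\|S^\top H\|_F^2\ge b\rho^2. \qquad\square
$$

The second lemma shows that the loss is nearly quadratic around the ASE. Let
$$
\mathcal G=\Big\{\max_t\|E_t\|\le\tilde\sigma^2n/9\Big\}.
$$
On $\mathcal G$, Weyl's inequality places the $d$ largest eigenvalues of $Y_t$ in $[8\tilde\sigma^2n/9,\ 2C_x^2n]$ and bounds the others by $\|E_t\|$ in absolute value. Splitting the spectral decomposition accordingly gives $Y_t=\hat X_t\hat X_t^\top+N_t$, where $\hat X_t$ is the ASE and
$$
N_t\hat X_t=0,\qquad\|N_t\|\le\|E_t\|,\qquad\tfrac89\tilde\sigma^2nI_d\preceq\hat X_t^\top\hat X_t\preceq2C_x^2nI_d .
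$$
Define $\hat R_t=R(X_t,\hat X_t)$ and $\Lambda_t=\|Y_t-X_tX_t^\top\|_F^2-\|N_t\|_F^2$. Write $\hat R$ and $\Lambda$ for their sums over $t$.

**Lemma S.2.** *On $\mathcal G$, we have $R(\hat X_t,X_{0t})\le8d\|E_t\|^2$, and $\tfrac12\hat R_t\le\Lambda_t\le\tfrac32\hat R_t$ for every $X_t$.*

*Proof.* The matrix $\hat X_t\hat X_t^\top-X_{0t}X_{0t}^\top=E_t-N_t$ has rank at most $2d$ and operator norm at most $2\|E_t\|$. This proves the first claim.

Let $H=X_t-\hat X_tW$, where $W$ attains $\rho(X_t,\hat X_t)$. Since $N_t\hat X_t=0$, expanding the square gives $\Lambda_t=\hat R_t-2\langle N_t,HH^\top\rangle$. By Lemma S.1,
$$
2|\langle N_t,HH^\top\rangle|\le\tfrac29\tilde\sigma^2n\|H\|_F^2\le\tfrac12\hat R_t. \qquad\square
$$

### A.3 Prior Support

The only property of the prior that we need is a doubling inequality. A Gaussian bump of width $h$ around any trajectory carries little more prior mass than a cube of that width.

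**Lemma S.3.** *Let $0<h\le1$, $u\in\mathbb R^{d\times m}$, and $Q(u)=\{x:\|x-u\|_\infty\le h\}$. Then*
$$
\int e^{-2\|x-u\|_F^2/h^2}\,\bar\pi(dx)\le e^{C(m+\|u_1\|^2)}\,\bar\pi\{Q(u)\}.
$$

*Proof.* Let $k=(m-1)d$ and $f_u(s)=h^{md}s^{-k}\exp(-\|\Delta u\|_F^2/s^2)$. We compare both sides with $f_u$.

For $z=x-u$, we have $4\|z\|_F^2\ge\|z_1\|^2+\|\Delta z\|_F^2$. Under $\pi_\sigma$, the entries of $x_1$ and $\Delta x$ are independent Gaussians. Apply to each entry the identity
$$
\mathbb E\,e^{-(\xi-a)^2/(2h^2)}=\frac{h}{\sqrt{h^2+v^2}}\,e^{-a^2/\{2(h^2+v^2)\}},\qquad\xi\sim N(0,v^2).
$$
Since $2(h^2+\sigma^2)\le(2\sigma+2h)^2\le8(h^2+\sigma^2)$, we obtain
$$
\int e^{-2\|x-u\|_F^2/h^2}\,\pi_\sigma(dx)\le\sigma_0^{-d}\,8^{k/2}f_u(2\sigma+2h). \tag{S.2}
$$

Now let $s\ge2h$. On $Q(u)$, we have $\|x_1\|^2\le2\|u_1\|^2+2d$ and $\|\Delta x\|_F^2\le2\|\Delta u\|_F^2+8kh^2$. The second bound gives $\|\Delta x\|_F^2/(2s^2)\le\|\Delta u\|_F^2/s^2+k$. Multiplying the resulting lower bound on the density of $\pi_s$ by the volume $(2h)^{md}$ yields
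$$
\pi_s\{Q(u)\}\ge e^{-C(m+\|u_1\|^2)}f_u(s). \tag{S.3}
$$

For $s=2\sigma+2h$, we have $1+s^2\le9(1+\sigma^2)$, so $p(\sigma)\le9p(s)$. Integrate (S.2) against $p$, change variables from $\sigma$ to $s$, and apply (S.3). $\square$

### A.4 Proof of the Main Result

*Step 1: the posterior is near the ASE.* Work on $\mathcal G$ and set $h=6/(\tilde\sigma\sqrt{\lambda n})$, which is at most one for large $n$. The posterior is $D^{-1}e^{-\lambda\Lambda}\,d\Pi$, where $D=\int e^{-\lambda\Lambda}\,d\Pi$.

Take an $n^{-1/2}$-net of $\mathcal O_d$ in operator norm, as given by the volume bound. Let $\mathcal U$ consist of the sequences $U=(\hat X_tW_t)_{t=1}^m$ with every $W_t$ in this net. Then $|\mathcal U|\le(3\sqrt n)^{d^2m}\le e^{Cnm}$. By Lemma S.1, for each $X_{1:m}$ there is a $U\in\mathcal U$ with
$$
\|X_t-U_t\|_F^2\le2\rho(X_t,\hat X_t)^2+C\le\frac{9\hat R_t}{2\tilde\sigma^2n}+C\qquad(t=1,\dots,m).
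$$
Multiply by $2/h^2$ and sum over $t$. Writing $x_i$ and $u_i$ for the trajectories of node $i$, we get
$$
e^{-\lambda\hat R/4}\le e^{Cnm}\sum_{U\in\mathcal U}\prod_{i=1}^ne^{-2\|x_i-u_i\|_F^2/h^2}. \tag{S.4}
$$

On the cube $Q(U)=\prod_iQ(u_i)$, we have $\|X_t-U_t\|_F\le h\sqrt{nd}\le C$. Lemmas S.1 and S.2 give $\Lambda\le Cnm$ there, so $\Pi\{Q(U)\}\le e^{Cnm}D$. Now integrate (S.4) and apply Lemma S.3 to each node. Since $\sum_i\|u_{i1}\|^2=\|\hat X_1\|_F^2\le Cn$,
$$
\int e^{-\lambda\hat R/4}\,d\Pi\le e^{Cnm}\sum_{U\in\mathcal U}\Pi\{Q(U)\}\le e^{Cnm}D. \tag{S.5}
$$
On $\{\hat R>z\}$, we have $\Lambda\ge\hat R/2\ge z/4+\hat R/4$. Hence $D$ cancels, leaving
$$
\Pi_\lambda(\hat R>z\mid Y_{1:m})\le\exp(Cnm-\lambda z/4)\qquad(z>0). \tag{S.6}
$$

*Step 2: the ASE is near the truth.* Suppose $m\le e^n$ and $Kn\le r\le\tilde\sigma^4n^2/3$, where $K$ is a large constant. The event $\{\max_t\|E_t\|^2\le r/(32d)\}$ is contained in $\mathcal G$. By (S.1), it fails with probability at most $e^{-\tau r/(256d)}$.

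On this event, Lemma S.2 and the triangle inequality give $R_t\le2\hat R_t+r/2$. Thus $m^{-1}\sum_tR_t>r$ forces $\hat R>mr/4$, and $\max_tR_t>r$ forces $\hat R>r/4$. Put $c=\min\{\lambda/32,\ \tau\tilde\sigma^2/(256C_x^2)\}$. For $K$ large enough, (S.6) and (1) give
$$
\mathbb E_0\,\Pi_\lambda\Big(m^{-1}\sum_tR_t>r\,\Big|\,Y_{1:m}\Big)\le2e^{-cr}, \tag{S.7}
$$
$$
\mathbb E_0\,\Pi_\lambda\Big(\max_tR_t>r\,\Big|\,Y_{1:m}\Big)\le2e^{-cr}\qquad\text{if also } r\ge Knm. \tag{S.8}
$$

*Step 3: substituting the rate.* Lemma S.1 gives $R_t\ge\tilde\sigma^2n\rho_t^2/2$. We therefore take $r=M_1^2n^2\epsilon_{nm}^2$ for (2), and $r=\tilde\sigma^2M_2n^2\epsilon_{nm}^2/2$ for (3).

Under (C3), $\epsilon_{nm}\to0$ and $n\epsilon_{nm}^2\ge\log(n)/m$ is bounded away from zero. For large constants $M_1,M_2\ge1$ and large $n$, both choices of $r$ thus lie in $[Kn,\tilde\sigma^4n^2/3]$. By (1), inequality (S.7) proves (a) with
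$$
C_{\tau,\lambda}=c\,\min(1,\tilde\sigma^2/2)\,\tilde\sigma^2/C_x^2 .
$$
If $m=O(n\epsilon_{nm}^2)$, enlarging $M_1,M_2$ ensures $r\ge Knm$, and (S.8) proves (b). This condition holds when $m=O(\sqrt{\log n})$, because $n\epsilon_{nm}^2\ge\log(n)/m$. $\square$

## B Proof of Theorem 2

This section is not needed for Theorem 1. Put $\delta=\sqrt{m/n}$, $C_x=1$ and $\tilde\sigma=1/2$, and keep $h$, $D$ and $\mathcal U$ from Section A.4. Take $n$ large enough that $\delta\le1/2$, $h\le1$ and $m\ge6$.

By (S.1), the event $\{\max_t\|E_t\|^2\le Cn\}$ has probability tending to one for a suitable $C$. It is contained in $\mathcal G$ for large $n$. We work on this event, where Lemma S.2 gives
$$
0\le\Lambda_t\le3R_t+Cn. \tag{S.9}
$$
We consider the joint posterior of $(X_{1:m},\sigma_{1:n})$, which has density $e^{-\lambda\Lambda}/D$ with respect to the joint prior.

*Step 1: half of the scales are small.* Let $w=\prod_i(1+\sigma_i/h)^{m-3}$. For any $u$, the right side of (S.2) is at most $e^{Cm}h(1+\sigma/h)^{-(m-1)}$. Using $\Lambda\ge\hat R/4$, (S.4) and $p\le1$, we find
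$$
\int we^{-\lambda\Lambda}\,d\Pi\le e^{Cnm}\Big\{\int_0^\infty\frac{h\,d\sigma}{(1+\sigma/h)^2}\Big\}^n=e^{Cnm}h^{2n}.
$$

Next let $u$ be the common true trajectory, so that $\|\Delta u\|_F^2=m/n\le Cmh^2$. For $s\in[2h,3h]$, we have $f_u(s)\ge e^{-Cm}h$ and $p(s)\ge p(3)$. Then (S.3) gives $\bar\pi\{Q(u)\}\ge e^{-Cm}h^2$. On $Q(u)^n$, Lemma S.1 and (S.9) give $\Lambda\le Cnm$. Hence $D\ge e^{-Cnm}h^{2n}$.

The posterior mean of $w$ is therefore at most $e^{Cnm}$. If more than $n/2$ scales exceed $Bh$, then $w\ge(1+B)^{nm/4}$. By Markov's inequality, we can fix a constant $B$ for which this has posterior probability at most $e^{-nm}$.

*Step 2: small scales prevent an accurate fit of the jump.* For $0<\theta\le1/12$, let $\mathcal A$ be the set on which $\max_t\rho_t\le\theta\sqrt m$ and at least $n/2$ scales are at most $Bh$. Call node $i$ *stiff* if
$$
\sigma_i\le Bh\qquad\text{and}\qquad|x_{im}-x_{i(m-1)}|\ge\delta/2 .
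$$
Since $\mathcal O_1=\{\pm1\}$, we have $\sum_i(|x_{it}|-x_{0it})^2\le\rho_t^2$. On $\mathcal A$, at each time, at most $16\theta^2n$ nodes therefore have $\big||x_{it}|-x_{0it}\big|>\delta/4$. Discarding these nodes at times $m-1$ and $m$ leaves at least $n/2-32\theta^2n\ge n/4$ stiff nodes.

Let $v_i$ be the sign of $x_{im}-x_{i(m-1)}$ for stiff nodes, and zero for the others. The value of $v$ partitions $\mathcal A$ into at most $3^n$ sets $\mathcal A_v$. On $\mathcal A_v$, translate $X_m$ to $X_m-\theta\delta v$ and keep all other coordinates fixed. This has two effects.

First, the squared final increment of each stiff node falls by at least $\theta\delta^2/2$. The log prior density thus rises by at least
$$
\frac n4\cdot\frac{\theta\delta^2}{4B^2h^2}=c_1\theta nm,\qquad c_1=\frac{\lambda\tilde\sigma^2}{576B^2}.
$$

Second, after the translation $\rho_m\le2\theta\sqrt m\le\sqrt n$, so Lemma S.1 gives $R_m\le36\theta^2nm$. By (S.9), $\Lambda$ rises by at most $108\theta^2nm+Cn$.

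Choose $\theta=\min\{1/12,\ c_1/(216\lambda)\}$. At every point of $\mathcal A_v$, the translation then multiplies the Lebesgue density of the posterior by at least $\exp(c_1\theta nm/2-Cn)$. Translations preserve Lebesgue measure, and the translated set has posterior probability at most one. Summing over $v$ gives
$$
\Pi_\lambda(\mathcal A\mid Y_{1:m})\le3^n\exp(Cn-c_1\theta nm/2)\to0,
$$
because $m\to\infty$.

The two steps together show that $\mathbb E_0\Pi_\lambda(\max_t\rho_t^2>\theta^2m\mid Y_{1:m})\to1$. Lemma S.1 gives $R_t\ge n\rho_t^2/8$, so the theorem holds with $\gamma=\theta^2/8$. $\square$
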